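# Gossip Learning within a Subpolynomial Slowdown of Full Information

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network of $N$ agents learns a linear regression model from identically distributed data streams, and one random edge is activated at a time. We ask how accurate a given agent can be at a given time when an exchange carries only one model vector and $\mathrm{polylog}(N)$ further bits. We assume uniform features in the unit ball, a bounded model, bounded noise with finite Fisher information, and agents that know the graph and share a random seed.

For every connected graph we construct an algorithm with the following guarantee. The mean square error of **every agent at every time $t$** is within a constant factor of the minimax error that this agent could attain at time $t/L$ with unlimited messages, where $L=2^{O(\sqrt{\log N\log\log N})}$. The same holds when each label must first pass through a differentially private channel.

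Some slowdown is necessary. With Poisson activations and a moment condition on the noise, there are graphs on which every protocol with $N^{1/800}$-bit messages is polynomially worse than full information at some agent, even when given almost twice the time.

## 1 INTRODUCTION

Gossip algorithms let agents pool information through cheap pairwise exchanges [4]. Liu, Liu and Başar [13] asked how well such exchanges can serve agents that keep receiving regression data. For every agent and time they state an error bound of order $\sqrt{\log t/((1-\lambda_2)Nt)}$, where $\lambda_2$ is the second eigenvalue of the expected gossip matrix $W$. Since $I-W$ has trace one, $1-\lambda_2\le 1/(N-1)$. Their bound therefore leaves open how much an agent gains from the network.

Later analyses of decentralized optimization give bounds in terms of global spectral quantities [7, 11, 12, 16]. Tree-based methods replace these by distances [17, 18], but in random gossip a prescribed edge can be far slower than a spreading rumor. Mosk-Aoyama and Shah [14] compute sums at rumor speed, but accuracy $m^{-1/2}$ costs them about $m$ numbers per message. Berthier, Bach and Gaillard [3] compare synchronous gossip with the average of everything that could have reached an agent, on networks of a given dimension.

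We use this last benchmark for random pairwise gossip on arbitrary known graphs. Theorem 3.2 shows that one algorithm meets it for all agents and all times, up to a slowdown $N^{o(1)}$. This includes the period before a rumor can cross the network, when different agents can know very different amounts. To our knowledge, no such guarantee was known. Theorem 4.1 adds label privacy. Theorem 6.1 shows that, under Poisson activations, the slowdown cannot be replaced by a subpolynomial loss in accuracy.

The difficulty is that an agent may hear from many others although each of them, individually, is unlikely to reach it. Relays must merge estimates before knowing where they will travel, and merged estimates can overlap. We prune each vector's flood so that overlaps stay small, and use time reversal to show that no agent loses much information. Repeated merging goes back to [8], and our exponential prices and their rounding follow online set cover [2]. Our tail bound is related to the martingale argument of Aldous [1].

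## 2 PROBLEM FORMULATION

Let $G=(V,E)$ be a simple connected graph on $N\ge3$ agents. At each integer time, agent $i$ observes $x_i(t)$ and
$$y_i(t)=(\theta^*)^\top x_i(t)+z_i(t),\qquad \|\theta^*\|_2\le1 .$$
The features are uniform in the unit ball of $\mathbb R^d$. The noise has mean zero, satisfies $|z_i(t)|\le Z$, and has an absolutely continuous density $f$ on $\mathbb R$ with $I_f=\int f'^2/f<\infty$. All these variables are independent. Constants $c,C,C'$ depend only on $f$.

Each activation picks an independent uniform edge, whose endpoints may exchange messages. Under *tick timing*, as in [13], activations occur at integer times. Under *Poisson timing* they form a rate-one Poisson process. Sections 2–5 apply to both. Agents know $G$, have a common clock, and share a random seed.

The *full-information risk* of agent $i$ is
$$\mathcal R_i^*(t)=\inf\ \sup_{\|\theta^*\|_2\le1}\mathbb E\|\hat\theta_i(t)-\theta^*\|_2^2 .$$
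The infimum is over all protocols with unlimited messages, including those tailored to $i$ and $t$.

The *cone* $C_i(t)$ consists of $i$ and all agents with a path to $i$ whose edges are activated in order by time $t$. Let $m_i(t)$ be the largest $m$ with $\Pr(|C_i(t)|\ge m)\ge1/2$. It is nondecreasing in $t$. Put
$$\rho_i(t)=\min\Big\{1,\frac{d^2}{t\,m_i(t)}\Big\},\qquad \rho_i(0)=1 .$$

**Lemma 2.1.** *$\mathcal R_i^*(t)\ge c\rho_i(t)$, even if all features are public.*

*Proof.* We use the van Trees inequality [9]. Suppose a scalar parameter has a smooth prior that vanishes at its endpoints and has Fisher information $I_0$. If the data have information at most $I$, the Bayes squared error is at least $1/(I+I_0)$.

Give the coordinates of $\theta^*$ independent densities $\sqrt d\cos^2(\pi\sqrt d\,u/2)$ on $|u|\le d^{-1/2}$, so that $I_0=\pi^2d$. Condition on the activations and the seed. The estimate depends on at most $n=t|C_i(t)|$ labels, each carrying information $I_f/(d+2)$ about a coordinate. The Bayes risk is therefore at least
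$$\frac{d}{nI_f/(d+2)+\pi^2d}.$$
With probability at least $1/2$ we have $n\le t\,m_i(t)$. ∎

## 3 CONE GOSSIP

The algorithm rests on the following averaging routine, constructed in Section 5.

**Theorem 3.1.** *There is an integer $\Lambda=2^{O(\sqrt{\log N\log\log N})}$, depending only on $N$, such that for every $G$ and every integer $t\ge1$ there is a routine $\mathrm{Avg}(t)$ with these properties.*

1. *It runs for time $\Lambda t$. Each activation transmits at most one vector and $\mathrm{polylog}(N)$ bits.*
2. *If each agent $j$ starts with a vector $v_j$, then each agent $i$ ends with a convex combination $\sum_jw_{ij}v_j$. The weights do not depend on the vectors.*
3. *With probability at least $1-N^{-2}$, every agent $i$ has $\max_jw_{ij}\le\Lambda/m_i(t)$.*

As in [13], each agent keeps a model trained only on its own data. We use
$$\tilde\theta_i(n)=\frac{d+2}{n}\sum_{k\le n}x_i(k)y_i(k).$$

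**Algorithm 1 (Cone Gossip)**

> Initialize $\vartheta_i=0$ for all $i$. For $s=1,2,4,\ldots$:
> 1. During $(\Lambda s,2\Lambda s]$, run $\mathrm{Avg}(s)$ on the vectors $\tilde\theta_j(\Lambda s)$.
> 2. Each agent $i$ projects its result onto the unit ball and makes it the new $\vartheta_i$.

**Theorem 3.2.** *Let $L=4\Lambda$. Under the assumptions of Section 2, Algorithm 1 satisfies, for every agent $i$ and every time $t$,*
$$\mathbb E\|\vartheta_i(t)-\theta^*\|_2^2\ \le\ C\rho_i(\lfloor t/L\rfloor)\ \le\ C'\,\mathcal R_i^*(\lfloor t/L\rfloor).$$

*Proof.* The squared error never exceeds 4, which settles $t<L$. Otherwise the last completed epoch has $s>t/L$.

Since $\mathbb E xx^\top=I/(d+2)$, the local models are unbiased. They are independent of each other and of the weights, and each has variance at most $Cd^2/(\Lambda s)$. Moreover,
$$\mathbb E\sum_jw_{ij}^2\le\frac{\Lambda}{m_i(s)}+N^{-2}\le\frac{2\Lambda}{m_i(s)}.$$
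Projection cannot increase the error, so the risk is at most $2Cd^2/(s\,m_i(s))$. Monotonicity of $m_i$ and Lemma 2.1 finish the proof. ∎

Thus the cone size determines the optimal error, with short or unlimited messages, up to a constant factor and the slowdown $L$.

For example, two equal cliques joined by an edge have $1-\lambda_2=O(N^{-3})$, but $m_i(t)\ge N/2$ already at $t=O(N\log N)$. Every agent is then within a factor $N^{o(1)}$ of the centralized risk from time $N^{1+o(1)}$ onward.

Finite precision suffices. An output passes through $O(\log N)$ convex averaging steps, so vectors can be rounded to $O(d\log(Ndt))$ bits without affecting Theorem 3.2.

## 4 PRIVATE CONE GOSSIP

Following [13], let the features be public and the labels private. Fix $0<\epsilon\le1$.

**Algorithm 2 (Private Cone Gossip)**

> 1. Add independent Laplace noise of scale $2(1+Z)/\epsilon$ to each label on arrival.
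> 2. Run Algorithm 1 on the perturbed labels.

Define $\mathcal R^*_{i,\epsilon}$ like $\mathcal R_i^*$, but for protocols that see each label only through one use of its own $\epsilon$-differentially private channel. The channels may depend on the features and the seed.

**Theorem 4.1.** *The entire infinite execution of Algorithm 2 is $\epsilon$-differentially private for each label. For every $i$ and every $t\ge L$, with $s=\lfloor t/L\rfloor$,*
$$\mathbb E\|\vartheta_i(t)-\theta^*\|_2^2\le C\min\Big\{1,\frac{d^2}{\epsilon^2s\,m_i(s)}\Big\}\le C'\,\mathcal R^*_{i,\epsilon}(s).$$

*Proof.* Labels lie in $[-1-Z,1+Z]$, so privacy follows from the Laplace mechanism and post-processing [6]. A perturbed label has second moment at most $C/\epsilon^2$, and the proof of Theorem 3.2 gives the first inequality.

The second is a standard contraction argument (compare [5]). Conditioning on a channel's output changes the label's density by a factor in $[e^{-\epsilon},e^\epsilon]$. The output's location score is the conditional mean of the label's mean-zero score, so its magnitude is at most $(e^\epsilon-1)\sqrt{I_f}$. Repeat Lemma 2.1 with $(e^\epsilon-1)^2I_f$ in place of $I_f$. ∎

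## 5 THE AVERAGING ROUTINE

We may assume that $N$ exceeds an absolute constant, since otherwise we take $\Lambda\ge N$ and let agents keep their own vectors. Put
$$\ell=\lceil\log_2N\rceil,\qquad \eta=\frac1{6(\ell+2)}.$$
A probability is *negligible* if it is at most $N^{-10}$.

### 5.1 Floods

Use the seed to give each activation a random direction. Under tick timing, also give the $k$th tick a virtual time equal to the $k$th point of an independent rate-one Poisson process. Each directed edge then has an independent Poisson clock, and all rates are equal.

In a *flood*, an agent that has been reached passes the message on whenever an outgoing clock rings. Let $F_v(s)$ be the set reached from $v$ in time $s$, and let $F_v^U(s)$ be the same inside the subgraph induced by $U$. Reversing time and all directions preserves the law of the clocks. Hence the set of agents that can reach $i$ during an interval of length $s$ has the law of $F_i(s)$.

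Say that $i$ *sees $M$ agents of $S$ within $r$* if
$$\Pr(|F_i(r)\cap S|\ge M)\ge1/4 .$$
Directing the activations halves the speed of a flood. Also, the $t$th tick has virtual time at most $4t$ with probability at least $3/4$, independently of the edges. So under either timing,
$$i\text{ sees }m_i(t)\text{ agents of }V\text{ within }8t.\tag{1}$$

Running at *speed* $\beta$ means multiplying all rates by $\beta$. A *coin of intensity $p$* is a private rate-$p$ clock, run during a fictitious pause of unit length. It shows heads if it rings, which at speed $\beta$ has probability $1-e^{-\beta p}$.

**Lemma 5.1.** *Consider a finite-state process on a bounded time interval, driven by independent Poisson clocks, with piecewise constant rates and rules. Let $Y\ge0$ be a function of its final state. Let $\Phi_s(A)$ be the expectation of $Y$ from state $A$ at time $s$ when all rates are multiplied by $1+\eta$, and let $\Phi_0$ be its initial value. Suppose every ring raises $\Phi_s$ by an amount in $[0,\Delta]$. Then, at the original rates:*

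*(a) $Y\le\Phi_0+O(\Delta\ell^2)$ except with negligible probability.*

*(b) If $\Phi_0\le\Delta$ and $\mathbb EY\ge\Delta/8$, then $\Pr(Y\ge\Delta/16)\ge\eta/1024$.*

*Proof.* Let clock $g$ have rate $c_g$ and raise $\Phi_s$ by $\Delta u_g$. The backward equation gives $\partial_s\Phi_s=-(1+\eta)\Delta\sum_gc_gu_g$. At the original rates, the drift of $e^{\eta\Phi_s/\Delta}$ is therefore
$$e^{\eta\Phi_s/\Delta}\sum_gc_g\big(e^{\eta u_g}-1-(1+\eta)\eta u_g\big)\le0,$$
because $e^x-1\le x+x^2$ on $[0,1]$. Thus $\mathbb Ee^{\eta Y/\Delta}\le e^{\eta\Phi_0/\Delta}$, and Markov's inequality gives (a).

If $\Phi_0\le\Delta$, the same bound gives $\mathbb EY^2\le4\Delta^2/\eta$. The Paley–Zygmund inequality then gives (b). ∎

A flood from a union of sets is the union of their floods. So when $Y$ is a weighted count of reached agents, a new copy raises $\Phi_s$ by at most the expectation of $Y$ from that copy alone.

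### 5.2 A plan for one vector

Fix $r>0$ and put $\tau=3(\ell+1)r$. Fix *prices* $b:V\to(0,1]$, and write $b(A)=\sum_{v\in A}b_v$. An agent of price 1 is *full*. Later, $b_v$ will govern the chance that $v$ collects the vector.

We build a pruned flood that visits only a small total price, but has a fair chance of visiting a constant price whenever the pruning interferes with it.

**Step 1: exits and spreads.** Start with $U=\{v:b_v<1\}$. While $\max_{v\in U}\mathbb E\,b(F_v^U(\tau))>1$, remove one agent as follows.

Choose $\kappa<\tau$ with $\max_{v\in U}\mathbb E\,b(F^U_v(\kappa))=1$. Consider this experiment inside $U$, at speed $\beta\in[1,2]$:

1. Flood from $v$ for time $\kappa/2$.
2. Keep each reached agent according to a coin of intensity $p$.
3. Flood afresh from the kept agents for time $\kappa/2$.

Let $H(\beta,p)$ be the maximum over $v$ of the expected price of the second flood. It is continuous and nondecreasing in both arguments, and
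$$1-e^{-p}\le H(\beta,p)\le2pN,\qquad H(\beta,p/2)\ge H(\beta,p)/2 .$$
For the first inequality, an agent reached without thinning is still reached if one particular agent is kept. For the second, each of at most $N$ agents is kept with probability at most $2p$ and then contributes expected price at most 1. For the third, the kept set is the union of two sets kept with intensity $p/2$.

Let $p(\beta)$ be the least solution of $H(\beta,p)=1/2$. It is nonincreasing in $\beta$ and lies in $[1/(4N),1)$. The speeds $(1+\eta)^{2j}$, for $0\le j\le\ell+2$, all lie in $[1,2]$. Some consecutive pair $\beta<\beta'$ among them therefore has $p(\beta')\ge p(\beta)/2$. With $p=p(\beta')$,
$$H(\beta',p)=1/2,\qquad H(\beta,p)\ge1/4 .$$
Let $u$ attain the latter maximum. Define the *spread* of $u$ to be the experiment from $u$ in the current $U$, with durations $\beta\kappa/2$ and intensity $\beta p$. Remove $u$ from $U$.

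Let $X$ be the sum of the prices of the spread's two floods. At speed 1, $\mathbb EX\ge1/4$. At speeds up to $(1+\eta)^2$, any single copy in either flood leads to expected total price at most $3/2$. So Lemma 5.1 applies to $X$ at speeds 1 and $1+\eta$, with $\Phi_0\le\Delta=2$.

Let $U^0$ be the set left at the end. It satisfies
$$\mathbb E\,b(F_v^{U^0}(\tau))\le1\quad\text{for all }v\in U^0.\tag{2}$$
All other agents are *exits*. The spread of a full agent visits only that agent.

**Step 2: channels.** For $v\in U\subseteq U^0$, let $h_v^U(s)$ be the expected number of exits hit by time $s$ by the flood from $v$ inside $U$. Exits receive this flood but do not relay it.

Start with $U=U^0$. While $\max_vh_v^U(3r)\ge1$, choose $s\in\{3r,6r,\ldots,3\ell r\}$ with
$$\max_vh_v^U(s+3r)\le2\max_vh_v^U(s).$$
Such an $s$ exists because these maxima lie in $[1,N]$. Remove an agent $w$ maximizing $h_w^U(s)$. Its *class* is $(s,q)$, where $q$ is the power of two with $q\le h_w^U(s)<2q$.

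For each class, let $U_{s,q}$ be the set $U$ just before the first member of that class was removed. Let $U^*$ be the final set, and add a class $(0,1)$ with $U_{0,1}=U^*$. There are $O(\ell^2)$ classes, and all their regions contain $U^*$. By construction,
$$h_v^{U_{s,q}}(s+3r)\le4q\quad\text{for all }v\in U_{s,q},\tag{3}$$
$$h_w^{U_{s,q}}(s)\ge q\quad\text{for every removed }w\text{ of class }(s,q).\tag{4}$$
*Channel* $(s,q)$ is a flood inside $U_{s,q}$ of duration $s+r$. Note that
$$(1+\eta)^2(s+r)\le s+3r\le\tau.\tag{5}$$

**The plan.** A vector held by agent $a$ is sent over three consecutive windows of length $\tau$.

- In the first window, $a$ starts every channel whose region contains it.
- Each exit tosses a coin of intensity $1/q$ for every channel $(s,q)$ that hit it. It *launches* if some coin shows heads. If $a$ is itself an exit, it simply launches.
- Each launched exit runs its spread, with the two floods in the second and third windows.

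All floods of a plan use the same edge clocks and are told apart by labels. An agent is *visited* if it is reached inside a channel region or by a launched spread. An exit that is only hit is not visited. Only visited agents that are not full ever transmit.

**Lemma 5.2.**

*(a) At speed $1+\eta$, except with probability $N^{-8}$, there are $O(\ell^4)$ launches and the visited agents have total price $O(\ell^6)$.*

*(b) At speed 1, condition on the rings in $[0,r]$. Let $\gamma$ be a path from $a$ whose edges ring in order in that interval. If $\gamma\subseteq U^*$, its last agent is visited and is not full. Otherwise, with probability $\Omega(\eta^2)$, some launched spread visits price at least $1/16$ and lies within the unrestricted flood started from $\gamma$ at time $r$.*

*Proof.* (a) By (2), (3), (5) and Lemma 5.1(a), channel $(s,q)$ visits price $O(\ell^2)$ and hits $O(q\ell^2)$ exits. Each of its coins shows heads with probability at most $2/q$, so by a Chernoff bound it causes $O(\ell^2)$ launches. Each spread has price $O(\ell^2)$ by Lemma 5.1(a). A union bound over channels and exits gives the claim.

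(b) If $\gamma\subseteq U^*$, channel $(0,1)$ follows it. Otherwise let $w$ be the first agent of $\gamma$ outside $U^*$.

If $w$ is an exit, then either $w=a$ or channel $(0,1)$ hits $w$. In both cases $w$ launches with constant probability.

If $w$ has class $(s,q)$, that channel reaches $w$ by time $r$. Apply Lemma 5.1(b) with $\Delta=4q$, using (3) and (4). With probability $\Omega(\eta)$, the flood from $w$ during $(r,r+s]$ hits at least $q/4$ exits. One of them then launches with constant probability.

In either case the launched spread uses fresh randomness. It has $X\ge1/8$ with probability $\Omega(\eta)$, by Lemma 5.1(b), or trivially if the exit is full. Since $X$ counts each agent at most twice, the claim follows. ∎

### 5.3 One round of merging

**Proposition 5.3.** *There is $P=O(\ell^7)$, with $P\ge4$, such that the following holds. Let each agent of $S\subseteq V$ hold one vector, let $r>0$, and let $K\ge P$ be an integer. Then there are sets $S_q\subseteq V$, indexed by the powers of two in $[K/4,N]$, and a routine of duration at most $PKr$. The routine sends at most one vector and $\mathrm{polylog}(N)$ bits per activation, and:*

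*(A) Except with probability $N^{-3}$, for every $q$, each agent of $S_q$ obtains a convex combination of the inputs, and each input has total weight at most $P/q$ over $S_q$.*

*(B) Any agent that sees $M\ge PK$ agents of $S$ within $r$ also sees, for some $q$, $M/(Pq)$ agents of $S_q$ within $Pr$.*

*Proof.* Call the inputs *items*, and identify them with their holders.

**Prices.** Order the items and design their plans one after another. Item $a$ uses the prices
$$b^a_v=\min\big\{1,\ 2^{\lambda_v(a)/K-20\ell}\big\},\qquad\lambda_v(a)=\sum_{a'<a}x_{a'v},$$
where $x_{av}$ is the probability that the plan of $a$ visits $v$ at speed $1+\eta$. Then
$$\sum_{a:\,b_v^a<1}x_{av}\le20\ell K+1\quad\text{for every }v.\tag{6}$$

**Stations.** Draw independent thresholds $\xi_v$, uniform on $[0,1/(200\ell)]$. Agent $v$ is a *station* if $\xi_v\le b_v^a$ for some $a$. A station *accepts* item $a$ if $\xi_v\le2b^a_v$. Its *mass* $\mu(v)$ is the sum of $x_{av}$ over the items it accepts. Other agents have mass zero.

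Except with negligible probability, all thresholds exceed $2^{1-20\ell}$, so no station accepts the first item. For a station $v$, let $a^-$ be the last item it does not accept, and let $a^+$ satisfy $b_v^{a^+}\ge\xi_v$. The price more than doubles between these items, so $\lambda_v(a^+)-\lambda_v(a^-)>K$. Hence
$$\mu(v)\ge K-1\quad\text{for every station }v.\tag{7}$$
Let $S_q$ consist of the stations with $q\le\mu(v)<2q$.

**Two experiments.** In the *separate* experiment, each item has its own independent clocks and runs at speed $1+\eta$. In the *common* experiment, all items share the edge clocks and run at speed 1, with independent coins. The routine will implement the first. The second is used only to prove (B).

The plans do not depend on the thresholds, which gives two facts.

- (i) In the separate experiment, each item has $O(\ell^4)$ launches and visits $O(\ell^7)$ stations that accept it. This follows from Lemma 5.2(a) and a Chernoff bound over the thresholds.
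- (ii) In the common experiment, every launched spread of an item $a$ that visits $b^a$-price at least $1/16$ visits a station accepting $a$. For each spread this fails with probability at most $e^{-200\ell/16}$.

By averaging, we can fix the thresholds so that (7) holds and each of (i) and (ii) fails with probability at most $N^{-4}$.

**The routine.** Give each agent $K'=200\ell K$ slots. When an item first visits an agent that is not full for it, the agent stores it in an unused slot. At a ring of $(v,w)$, agent $v$ picks a uniformly random slot. It sends the item there, if any, with its name and its labels at $v$, and $w$ follows that item's plan. An exit tosses its coin when a channel first hits it and remembers the outcome. At the end, each station averages the distinct accepted items that visited it.

Choosing slots splits every edge clock into $K'$ independent clocks, and different items use different ones. Stretch all durations by $(1+\eta)K'$ and use the coin probabilities for speed $1+\eta$. The process is then exactly the separate experiment, unless some agent runs out of slots. By (6) and a Chernoff bound, that has negligible probability.

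The duration is $O(\ell^2Kr)$, and by (i) a header of $O(\ell^5)$ bits suffices. Anything exceeding the slot or header limit is discarded.

**Proof of (A).** The number of items averaged by a station in $S_q$ is a sum of independent indicators with mean at least $q\ge K/4$. It is at least $q/2$ except with negligible probability. By (i), each item therefore has total weight $O(\ell^7)/q$ over $S_q$.

**A load bound in the common experiment.** Fix an agent $z$ and a set $T$ of items. We claim that, except with negligible probability,
$$\#\{a\in T:a\text{ visits }z\}\le\sum_{a\in T}x_{az}+O(K\ell^3).\tag{8}$$

Apply Lemma 5.1 backward in time. A *copy* is a pair consisting of an agent and a label. At time $s$, the state records for each $a\in T$ the set $A_a$ of copies that, if present at time $s$, would result in a visit to $z$. Then $\Phi_s$ is the sum over $a$ of the probability that, at speed $1+\eta$, item $a$ has a copy in $A_a$ at time $s$. At the start of the backward process this sum is $\sum_{a\in T}x_{az}$.

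A ring of $(v,w)$ adds to the sets $A_a$ only transmitting copies located at $v$. It therefore raises $\Phi_s$ by at most the left side of (6). A coin concerns one item and raises $\Phi_s$ by at most 1. Lemma 5.1(a) with $\Delta=20\ell K+1$ gives (8).

**Proof of (B).** Let $i$ be such an agent. In the common experiment, let $A$ be the set of agents that can reach $i$ during $[0,r]$. Let $F$ be the unrestricted flood from $A$ during $(r,3\tau]$. The set $A$ has the law of $F_i(r)$ and is independent of later rings. Hence $F$ has the law of $F_i(3\tau)$.

With probability at least $1/4$, the set $A$ contains at least $M$ items. For each, choose a path to $i$ that rings in order during $[0,r]$. These paths lie in $A$.

If an item's path stays in that item's set $U^*$, then the item visits $i$ and has $b_i^a<1$. By (6) and (8), there are only $O(K\ell^3)\le M/2$ such items. So with probability at least $1/5$, at least $M/2$ of the paths leave their sets $U^*$.

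Condition on rings in $[0,r]$ for which this holds. By Lemma 5.2(b), each of these items has probability $\Omega(\eta^2)$ of launching a spread inside $F$ that visits price at least $1/16$. The fraction of them that do so lies in $[0,1]$ and has mean $\Omega(\eta^2)$. It is therefore $\Omega(\eta^2)$ with probability $\Omega(\eta^2)$.

By (ii), each successful item visits a station in $F$ that accepts it. By (7) and (8), a station $z$ is visited by at most $O(\ell^3)\mu(z)$ items that it accepts. Removing the conditioning and subtracting the failure probabilities,
$$\Pr\big(\mu(F)\ge\Omega(M/\ell^5)\big)\ge\Omega(\ell^{-2}).$$

There are $O(\ell)$ values of $q$. For one fixed $q$, therefore,
$$\Pr\Big(|F_i(3\tau)\cap S_q|\ge\Omega\big(M/(q\ell^6)\big)\Big)\ge\Omega(\ell^{-3}).$$
A longer flood contains the independent floods restarted from $i$ in disjoint intervals. Taking $O(\ell^3)$ intervals raises the probability to $1/4$, in total time $O(\ell^4r)$. ∎

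### 5.4 Proof of Theorem 3.1

Put
$$r=8t,\qquad K=\big\lceil2^{\sqrt{\ell\log_2\ell}}\big\rceil\ge P,\qquad h=\lceil\ell/\log_2K\rceil .$$
A *stock* $(S,m)$ is a set of agents holding convex combinations of the original vectors, in which each original vector has total weight at most $1/m$. The inputs form the stock $(V,1)$, of depth 0.

**Algorithm 3 ($\mathrm{Avg}(t)$)**

> 1. For each stock $(S,m)$ of depth $k<h$ in turn, run Proposition 5.3 with horizon $P^kr$. This creates stocks $(S_q,mq/P)$ of depth $k+1$.
> 2. For each stock in turn, flood from all its members for time $O(\ell P^kr)$, where $k$ is its depth. Each agent keeps and forwards the first vector it obtains.
> 3. Each agent outputs the vector from the stock of largest $m$ that reached it.

A station that received nothing uses its own original vector, so outputs are always convex combinations. No decision depends on the values of the vectors.

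There are at most $(\ell+2)^{h+1}=N^{o(1)}$ stocks. By (A), all of them satisfy their weight bounds except with probability $N^{-3+o(1)}$.

Fix $i$, and start from $M_0=m_i(t)$ using (1). As long as $M_k\ge PK$, part (B) gives a stock of the next depth in which $i$ sees
$$M_{k+1}=M_k/(Pq)\le M_k/K$$
agents within $P^{k+1}r$. Each step divides the product $mM_k$ by $P^2$. The descent stops at some depth $k\le h$ with $0<M_k<PK$, and there
$$m\ge\frac{m_i(t)}{P^{2h+1}K}.$$

This stock reaches $i$ with probability at least $1/4$ in each interval of length $P^kr$. Step 2 therefore delivers it except with negligible probability. Every weight in the output of $i$ is then at most $1/m$.

The total duration is at most $O((\ell+2)^{h+1}P^{h+1}K)\,t$. Both this factor and $P^{2h+1}K$ are $2^{O(\sqrt{\ell\log\ell})}$. Under tick timing, twice that many ticks supply the required virtual time except with negligible probability. If they do not, agents output their own vectors. Choosing $\Lambda$ accordingly proves the theorem. ∎

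## 6 A SLOWDOWN IS NECESSARY

**Theorem 6.1.** *Assume Poisson timing, $d=1$, and $\int(f'/f)^4f<\infty$. For every $\alpha\in[1,2)$ there are arbitrarily large graphs, and times $t$, with the following property. For every protocol sending at most $N^{1/800}$ bits in each direction per activation, some agent $i$ has*
$$\sup_{|\theta^*|\le1}\mathbb E\big(\hat\theta_i(\alpha t)-\theta^*\big)^2\ \ge\ N^{1/800}\,\mathcal R_i^*(t).$$

The density proportional to $\cos^4(\pi z/(2Z))$ on $[-Z,Z]$ satisfies the assumption. The construction uses a set design [15] to make each relay serve many receivers with different needs, in the spirit of [10].

*Proof.* Rescale time so that every edge has rate one. Constants in this proof may depend on $\alpha$ and $f$.

**The graph.** Let $k$ be a large multiple of 4, and put $n=2^k$ and $R=n^{1/4}$. Choose $R$ subsets $T\subseteq[16k]$, called *types*, of size $k$ and with pairwise intersections at most $k/2$. They can be chosen greedily as graphs of words in $[16]^k$, since each word excludes at most $2^k16^{k/2}=8^k$ words.

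A *wire* consists of $n$ copies of $K_{2,n^2}$, joined in series at their high-degree vertices. The graph has three further kinds of parts.

- For each $T$ and $u\in\{0,1\}^T$, a *cloud* $(T,u)$ is a clique of $n^{20}$ agents.
- For each $T$ and $u\in\{0,1\}^{T^c}$, a *collector* $(T,u)$ is a single agent.
- For each $j\in\{0,1\}^{16k}$, a *relay* is an edge $j^-j^+$, called its *bottleneck*.

For every $j$ and $T$, run a wire from a fixed agent of cloud $(T,j|_T)$ to a new agent. Join that agent to $j^-$ by one edge, called a *gate*. Run another wire from $j^+$ to collector $(T,j|_{T^c})$.

There are at most $n^{20}$ agents outside the clouds, and $N\le n^{22}$. Each cloud receives $\nu=n^{20}|E|$ samples per unit time.

A collector of type $T$ has $n$ relays. Their type-$T$ clouds are distinct. Their other clouds number at most $R\sqrt n=n^{3/4}$.

**Crossing times.** The time to cross one $K_{2,n^2}$, multiplied by $n$, has survival function
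$$\big((1+s/n)e^{-s/n}\big)^{n^2}.$$
This is at most $(1+s)e^{-s}$ and tends to $e^{-s^2/2}$. Put $D=\sqrt{\pi/2}$ and fix a small $\zeta>0$. Apply Bernstein's inequality at a grid of starting times. Except with probability $e^{-\Omega(n)}$, every flood entering a wire before time $4D$ crosses it in time between $D'=D-\zeta$ and $D+\zeta$.

Set $t=2D+6\zeta$, with $\zeta$ small enough that $\alpha t<4D'$.

**Unlimited messages.** By time $2\zeta$, each cloud can gather its samples from $[0,\zeta]$ at its fixed agent, using two-edge paths. These samples reach a collector by time $t$ if the gate and then the bottleneck ring in two prescribed intervals of length $\zeta$. This has constant probability, independently for each relay.

Except with probability $e^{-\Omega(n)}$, a collector thus obtains $\Omega(n\nu)$ samples. The projected estimator of Section 3 gives
$$\mathcal R_i^*(t)=O\big(1/(n\nu)\big)\quad\text{for every collector }i.\tag{9}$$

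**What a collector can know.** Call a gate ring *late* if it occurs at time $D'$ or afterward. Reveal all features, all random seeds, all data outside the clouds, and all rings except the late ones. We condition on this information throughout.

We also restrict to the event that the crossing bounds hold and each bottleneck rings at most $k$ times before $3D'$. This event has probability $1-o(1)$ and is independent of the data and the gates.

Let $M_j$ be the transcript of bottleneck $j$ before time $3D'$. Its entropy is at most $n^{1/8}$.

Nothing unrevealed affects a relay before time $D'$, and passing from one relay to another requires crossing two wires. This has two consequences.

1. $M_j$ is a function of the data in the $R$ clouds of $j$ and the late rings of its own gates. It does not depend on a cloud whose gate is silent during $[D',3D')$.
2. Before time $4D'$, a collector's state is a function of the transcripts $M_j$ of its own relays. Any other bottleneck is at least three wires away.

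**Information in one transcript.** Fix $j$ and $\theta^*$. Let $X=(X_T)_T$ be the data of the clouds of $j$. Let $B_T$ indicate that gate $T$ is silent during $[D',3D')$. These indicators are independent given $X$, and $\Pr(B_T=1)\ge e^{-3}$. Hence the mutual informations satisfy
$$\sum_TI(M_j;B_T\mid X)\le n^{1/8}.$$

Let $\delta_T$ be the expected total variation distance between the laws of $M_j$ given $X$ and given $(X,B_T=1)$. Pinsker's inequality gives $\sum_T\delta_T^2=O(n^{1/8})$.

The second of these laws does not depend on $X_T$. So if $M_j'$ is the transcript after resampling $X_T$, we can couple the transcripts with $\Pr(M_j\ne M'_j)\le2\delta_T$.

Let $\sigma_T$ be the score of $X_T$, and put $\psi(M_j)=\mathbb E[\sigma_T\mid M_j,X_{-T}]$. The score is a sum of $O(\nu)$ independent mean-zero terms, so $\|\sigma_T\|_4^2=O(\nu)$. Given $X_{-T}$, the transcript $M_j'$ is independent of $X_T$ and has the law of $M_j$. Hölder's inequality therefore gives
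$$I_{j,T}:=\mathbb E\,\psi(M_j)^2=\mathbb E\big[\sigma_T\big(\psi(M_j)-\psi(M_j')\big)\big]\le2\|\sigma_T\|_4^2\sqrt{2\delta_T}.$$
Averaging over the $R$ types,
$$\frac1R\sum_TI_{j,T}=O(\nu n^{-1/32}).\tag{10}$$

**Conclusion.** Give a collector of type $T$ all its clouds of other types. Its transcripts $M_j$ are then conditionally independent. Counting all revealed data, its Fisher information is at most
$$O(\nu n^{3/4})+\sum_{j\text{ among its relays}}I_{j,T}.$$
Each pair $(j,T)$ belongs to exactly one collector. By (10), the average of this quantity over collectors is at most some $\bar I=\Theta(\nu n^{31/32})$, for every $\theta^*$.

Put $\delta=\bar I^{-1/2}$. Some collector has Fisher information $I(\theta)$ with $\int_0^\delta I(\theta)\,d\theta\le\delta\bar I$. Its observation laws satisfy
$$\int(\sqrt{p_0}-\sqrt{p_\delta})^2\le\frac\delta4\int_0^\delta I(\theta)\,d\theta\le\frac14 .$$
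Their total variation distance is thus at most $1/2$. At one of the two parameters, the collector's risk is $\Omega(\delta^2)=\Omega(n^{1/32}/(n\nu))$. Comparing with (9) proves the theorem, since $N^{1/800}\le n^{22/800}=o(n^{1/32})$. ∎

Under Poisson timing, the best universal slowdown therefore lies between 2 and $2^{O(\sqrt{\log N\log\log N})}$. Closing this gap remains open. The plans of Section 5 are computed offline from $G$. We have not bounded the cost of that computation, and we do not treat unknown graphs.
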